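# Simulated Annealing with History-Dependent Cost Errors: A Limit on Black-Box Error Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Annealing programs often give up accuracy in the cost function to gain speed. An old rule says that errors proportional to the temperature $T$ are acceptable, and that extra iterations make up for them. The rule is sound when each state carries a fixed error. Errors from stale data, however, depend on the route by which a state was reached.

We study errors of size at most $\gamma$, chosen by an adversary who sees the history of the run. Let $\lambda$ be the spectral gap of exact annealing at temperature $T$, with a lazy symmetric generator. We prove three results. 1) Plain annealing still comes close to equilibrium if $\gamma\le T\sqrt\lambda/100$. 2) In the worst case, no algorithm that uses the generator and cost function as black boxes tolerates more, apart from the constant. For every small $\lambda$ there are arbitrarily large landscapes, with $N$ states and gap at least $\lambda$, that exact annealing solves in $O(\lambda^{-1}\log N)$ steps, while errors of size $O(T\sqrt\lambda)$ force every such algorithm to make $N^{\Omega(1)}$ calls. No state ever receives two different values. 3) For every fixed $\alpha$, there are families of functions on $\{0,1\}^m$ on which single-bit annealing mixes in polynomial time at every temperature from $T$ upward. Yet under errors of size $Tm^{-\alpha}$, matching its outcome takes $e^{\Omega(\sqrt m)}$ evaluations, even for an algorithm that may evaluate any point.

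General Terms: Algorithms, theory.

Additional Key Words and Phrases: Metropolis algorithm, stale data, spectral gap, adaptive adversary, query complexity.

## 1. *Introduction*

Simulated annealing searches a large finite set for a state of low cost. Evaluating that cost takes most of its time, so programs use estimates, incremental updates and out-of-date copies of shared variables. We determine how much error can be tolerated in the worst case, by annealing or by any black-box algorithm that might replace it.

### 1.1. *Simulated Annealing*

A *landscape* consists of a set $S$ of $N$ states, a cost function $C\colon S\to\mathbb R$, and a symmetric stochastic generation matrix $G$. We always assume $G_{ss}\ge1/2$.

At temperature $T$, annealing draws a trial state $s'$ with probability $G_{ss'}$. It accepts the trial with probability $\min(1,e^{-(C(s')-C(s))/T})$. Let $P$ be the resulting transition matrix, $\pi_s\propto e^{-C(s)/T}$ its equilibrium, and $\lambda$ its spectral gap. From any start, the chain is close to $\pi$ after $O(\lambda^{-1}\ln(1/\pi_{\min}))$ steps.

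### 1.2. *Errors*

An *evaluator with errors at most $\gamma$* answers each request for $C(s)$ with a number within $\gamma$ of $C(s)$. It may be randomized. It knows the landscape and all earlier calls and their results, but it does not see the algorithm's private coins. It is *consistent* if it never gives one state two different values.

The simplest evaluator reports a function $\dot C$ fixed in advance. Annealing on $\dot C$ is exact annealing on another landscape, whose equilibrium probabilities and gap are within a factor $e^{2\gamma/T}$ of the true ones. Fixed errors of size $O(T)$ therefore leave an easy problem easy.

A stale variable behaves differently. Its error depends on which moves happened recently. Storing every reported value makes an evaluator consistent, but it does not remove this dependence. In a huge state space, almost every trial state is being evaluated for the first time.

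### 1.3. *The Problem*

Greening [9] asked whether an inaccurate cost function can yield as good an outcome as the true one, and at what price in running time. There is no reason to restrict this question to plain annealing. A programmer could also round costs, compare neighboring values, backtrack, reheat, or keep a population of states.

To cover all such remedies, define a *black-box algorithm*. It has unlimited time and memory, and it knows the landscape up to a renaming of the states. It sees states only as labels that can be tested for equality. We count its calls to three routines:

- `sample()` returns a uniformly random state.
- `generate(s)` returns $s'$ with probability $G_{ss'}$, for any state $s$ already seen.
- `cost(s)` returns the evaluator's answer, for any state $s$ already seen.

We answer three questions.

¶ *How much error does plain annealing survive?* On every landscape, it survives a small multiple of $T\sqrt\lambda$ (Theorem 3.1).

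¶ *Can another algorithm survive more?* In the worst case, it cannot. At a larger multiple of $T\sqrt\lambda$, the number of calls needed by the best black-box algorithm jumps from logarithmic in $N$ to a power of $N$ (Theorem 5.3). This is our main result.

¶ *Does the obstacle come from hiding the generator, or from slow mixing at higher temperatures?* It does not. It persists for inverse-polynomial errors on the hypercube, with polynomial mixing from infinite temperature down to $T$ (Theorem 7.2).

### 1.4. *Prior Work*

Greening [9] bounded the effect of errors on equilibrium and conductance by factors $e^{O(\gamma/T)}$. He recommended keeping errors proportional to $T$ and adding iterations. His proof of the equilibrium bound fixes the erroneous costs. Theorem 5.3 shows that the recommendation does not extend to history-dependent errors. Gelfand and Mitter [8] treated random noise that decreases during cooling. Belloni, Liang, Narayanan and Rakhlin [4] used the harmlessness of fixed errors to minimize approximately convex functions.

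General perturbation bounds for Markov chains allow a per-step error of about the inverse mixing time [3, 12, 17]. Lin, Liu and Smith [15] showed that roughly its square root suffices for a class of graphical models. The square-root scale is thus not new, and Theorem 3.1 is included to match our lower bound. De Sa, Olukotun and Ré [7] showed that stale reads can slow Gibbs sampling exponentially. All of these results concern a particular chain. They leave open whether a different algorithm could repair the errors.

Lower bounds against all algorithms are known for inexact convex functions [16], submodular functions [11], and scores [10]. There, a fixed perturbation hides the answer. On our landscapes, every fixed perturbation of size $O(T)$ leaves the problem easy. We know of no earlier lower bound against all algorithms in that situation.

We borrow several devices. Driving two birth-and-death chains with the same random numbers is the standard monotone coupling [14]. Composing many small moves into one appears in [9]. Hiding a graph behind random names follows [6]. Hiding paths in the hypercube follows [1, 2], and our paths use Bennett's method of writing a new value before erasing the old one [5].

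### 1.5. *Contents*

§2 collects tools for bounding gaps. §3 treats errors below the threshold. §4 constructs a random walk and a slightly wrong report of its position. §5 uses them to prove the main theorem. §6 obtains rapid mixing throughout cooling, and §7 moves that example to the hypercube. §8 summarizes.

## 2. *Properties of Annealing Chains*

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

We describe a reversible chain by its *masses* $\pi(x)$ and edge *capacities* $\pi(x)P_{xy}$. These may be multiplied by a common factor. Put

$$\mathcal E(f)=\sum_{\{x,y\}}\pi(x)P_{xy}\,(f(x)-f(y))^2,\qquad \mathcal V(f)=\min_a\sum_x\pi(x)(f(x)-a)^2 .$$

The gap is the infimum of $\mathcal E(f)/\mathcal V(f)$ over nonconstant $f$. A single point has gap 1. We use four standard facts. The first three can be found in [14], and the last follows from Theorem 1 of [13].

¶ *Comparison.* Changing every mass and capacity by a factor in $[1/\rho,\rho]$ lowers the gap by a factor of at most $\rho^2$.

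¶ *Products.* If the masses are a product, and each coordinate moves at rates that do not depend on the others, the gap is the least of the coordinates' gaps.

¶ *Paths.* Route every point to a common root by a path of length at most $\ell$. If the total mass routed through each edge is at most $\rho$ times its capacity, the gap is at least $1/(\ell\rho)$.

¶ *Decomposition.* Partition a chain with $P_{xx}\ge1/2$ into blocks. Let $\bar\lambda$ be the gap after each block is merged into one point. Let $\lambda_{\min}$ be the least gap of a block taken alone. Then $\lambda\ge\bar\lambda\lambda_{\min}/3$.

We also use Hardy's inequality. For $k>1$,

$$\sum_{j=0}^{R}k^{-j}(F_j-F_0)^2\le\frac1{(\sqrt k-1)^2}\sum_{j=0}^{R-1}k^{-j}(F_{j+1}-F_j)^2. \tag{1}$$

Indeed, if $X^2$ and $Y^2$ are the two sums, the triangle inequality gives $X\le k^{-1/2}(X+Y)$.

Our landscapes have many interchangeable states, which we group into types. A *weighted landscape* is a finite set of types $z$ with weights $W(z)>0$, costs $C(z)$, and a nonnegative move matrix $H$. We require that $W(z)H(z,z')$ be symmetric, that each row of $H$ sum to at most $1/4$, and that $H(z,z)\ge1/16$. At temperature $T$, its masses and capacities are

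$$W(z)e^{-C(z)/T}\qquad\text{and}\qquad W(z)H(z,z')\min(e^{-C(z)/T},e^{-C(z')/T}).$$

An *ideal* call of `sample` returns a state never seen before, with type distributed in proportion to $W$. An ideal call of `generate`, at a state of type $z$, returns a new state of type $z'$ with probability $H(z,z')$. Otherwise it returns its argument.

LEMMA 2.1. *Choose $M$ so that $MW(z)\ge e^n$ for all $z$. Make $M_z=\lceil MW(z)\rceil$ states of type $z$. For distinct states of types $z$ and $z'$, set*

$$G_{ss'}=\frac{MW(z)H(z,z')}{M_zM_{z'}}.$$

*This gives a landscape with $G_{ss}\ge3/4$. Whenever the weighted landscape has gap $\lambda$, this one has gap at least $\min(\lambda,1/16)/2$. Any $Q$ calls can be coupled with ideal calls, except with probability $O(Q^2e^{-n})$.*

*Proof.* A call of `generate` can be carried out as follows. With probability $MW(z)/M_z\ge1-e^{-n}$, attempt a move. The attempt picks type $z'$ with probability $H(z,z')$ and returns a uniform state of that type. In all other cases, return the argument. Thus $G_{ss}\ge3/4$.

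The uniform state has been seen before with probability $O(Qe^{-n})$. The same holds for `sample`, whose type distribution is within $O(e^{-n})$ of the ideal one. This gives the coupling.

Let $\bar f(z)$ and $v(z)$ be the mean and variance of $f$ on type $z$, and put $\Sigma=\sum_z\pi(z)v(z)$. Expanding the squares gives

$$\mathcal E(f)\ge M\mathcal E(\bar f)+M\Sigma/16,\qquad \mathcal V(f)\le2M\mathcal V(\bar f)+2M\Sigma.$$

The gap bound follows. □

## 3. *Errors Below the Threshold*

In the next theorem, annealing may either store the reported cost of its current state or request it again.

THEOREM 3.1. *Anneal at temperature $T$ on a landscape with gap $\lambda>0$, using any evaluator with errors at most $\gamma$. Let $\sigma_t$ be the distribution after $t$ steps, and let $\chi_t=\sum_s\sigma_t(s)^2/\pi_s-1$. If $\eta=e^{2\gamma/T}-1$ is at most $\sqrt\lambda/4$, then*

$$\chi_t\le(1-\lambda/4)^t\chi_0+16\eta^2/\lambda. \tag{2}$$

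*In particular, if $\gamma\le T\sqrt\lambda/100$, then $O(\lambda^{-1}\ln(1/\pi_{\min}))$ steps bring any start within total variation distance $1/20$ of $\pi$.*

*Proof.* Condition on the current state $s$ and the trial state $s'$. Whatever the history, the acceptance probability is within a factor $e^{2\gamma/T}$ of its exact value. The probability of moving from $s$ to $s'\ne s$ is therefore $P_{ss'}(1+\delta_{ss'})$, with $|\delta_{ss'}|\le\eta$.

Let $f$ have mean 0 and norm 1 in $L^2(\pi)$, and put $x=\mathcal E(f)\in[\lambda,1]$. The spectrum of $P$ lies in $[0,1]$, so $\|Pf\|^2\le1-x$. By Cauchy–Schwarz,

$$\begin{aligned}
\sigma_{t+1}(f)&=\sigma_t(Pf)+\sum_{s\ne s'}\sigma_t(s)P_{ss'}\delta_{ss'}(f(s')-f(s))\\
&\le\sqrt{\chi_t(1-x)}+\eta\sqrt{2x(1+\chi_t)}.
\end{aligned}$$

Apply Cauchy–Schwarz again, with weights $1-x/2$ and $x/2$. The square of the last expression is at most

$$\frac{1-x}{1-x/2}\,\chi_t+4\eta^2(1+\chi_t)\le(1-\lambda/4)\chi_t+4\eta^2.$$

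The supremum of $\sigma_{t+1}(f)$ is $\sqrt{\chi_{t+1}}$, so iteration gives (2). Finally, $\chi_0\le1/\pi_{\min}$, and the total variation distance is at most $\sqrt{\chi_t}/2$. □

## 4. *A Ladder and Its Shadow*

The hard landscapes are built from one random walk. Its position has a *rung* $r$, which determines the cost, and a hidden *stage* $h$, which measures progress. Left alone, the walk climbs to high rungs, where the stage almost never changes. An algorithm must therefore select states of low cost.

We will misreport the rung by one. However the algorithm selects among the reported values, the stage will drift backward.

### 4.1. *The Ladder*

Fix $0<\kappa\le1/10$, put $k=1+\kappa$, and fix an integer $R\ge3$. For $0\le r<R$, let

$$c_r=k^{3r}-\tfrac12k^{2r},\qquad g_r=\kappa^2k^{2r}/100.$$

Both sequences are zero at $r=-1$ and $r=R$. For $0\le r\le R$, put

$$u_r=\frac{c_r}{c_{r-1}+c_r},\qquad \Gamma_r=\sum_{0\le j<r}\frac{g_j}{c_j}.$$

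Thus $u_0=1$ and $u_R=0$. Also set $u_{-1}=1$ and $u_{R+1}=0$.

Choose $\tau\in\{1,k\}$ and let $\mu_h=\tau^h$. Let $\mu'_h=\mu_h$ for $0\le h<R$, and $\mu'_{-1}=\mu'_R=0$. Define

$$\psi_h(r)=\mu_h+(\mu'_h-\mu'_{h-1})\Gamma_r .$$

The *ladder* has vertices $(r,h)\in\{0,\dots,R\}^2$ and two kinds of edges. A *diagonal* edge joins $(r+1,h)$ to $(r,h+1)$ and has weight $g_r\mu'_h$. A *level* edge joins $(r,h)$ to $(r+1,h)$ and has weight

$$c_r\psi_h(r)-g_r\mu'_{h-1}=c_r\psi_h(r+1)-g_r\mu'_h. \tag{3}$$

Let $W(r,h)$ be the total weight at a vertex. Let $K$ be the walk that chooses an edge in proportion to its weight. At $(r,h)$, let $p$ be its probability of *advancing* to $(r-1,h+1)$, and $q$ its probability of *retreating* to $(r+1,h-1)$.

LEMMA 4.1. *The ladder has these properties.*

*(a) Both $W(r,h)$ and the weight (3) are $\asymp k^{3r}\mu_h$. The rung increases with probability $u_r$, whatever the stage.*

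*(b) $q\le u_r-u_{r+1}$ and $p\le u_{r-1}-u_r$.*

*(c) If $h\ge1$ and $r<R$, then $p\le q/k$.*

*(d) Always $p\le\kappa^2k^{-r}$. If $r\ge1$ and $h<R$, then $p\asymp\kappa^2k^{-r}$.*

*Proof.* We have $g_r/c_r\le\kappa^2k^{-r}/50$, so $\Gamma_r\le1/4$. Hence $\frac34\mu_h\le\psi_h(r)\le\frac54\mu_h$, and (3) lies between $\frac12c_r\mu_h$ and $\frac54c_r\mu_h$.

By (3), the edges from $(r,h)$ to rung $r+1$ weigh $c_r\psi_h(r)$ in total. Those to rung $r-1$ weigh $c_{r-1}\psi_h(r)$. This proves (a), and gives

$$p=\frac{g_{r-1}\mu'_h}{(c_{r-1}+c_r)\psi_h(r)}\le\frac{\kappa^2k^{1-r}}{30},\qquad
q=\frac{g_r\mu'_{h-1}}{(c_{r-1}+c_r)\psi_h(r)}\le\frac{\kappa^2k^{-r}}{30}.$$

Part (d) follows. So does (c), because there $p/q\le\tau/k^2$.

Since $p=0$ at $r=0$ and $q=0$ at $r=R$, part (b) will follow from

$$u_r-u_{r+1}\ge\kappa^2k^{-r}/18\qquad(0\le r<R). \tag{4}$$

For $1\le r<R$, write $z=k^{-r}$ and

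$$o_r=\frac{c_r}{c_{r-1}}=k^3\left(1+\frac\kappa2\cdot\frac z{1-kz/2}\right).$$

Then $1\le o_r\le k^4\le2$ and $u_r=o_r/(1+o_r)\in[1/2,2/3]$. This settles (4) for $r=0$ and $r=R-1$. The function $z/(1-kz/2)$ has derivative at least 1. For the remaining $r$, therefore, $o_r-o_{r+1}\ge\kappa^2k^{-r}/2$. Dividing by $(1+o_r)(1+o_{r+1})\le9$ gives (4). □

### 4.2. *The Shadow*

A *shadow* of $(r,h)$ is a rung $y\in\{0,\dots,R\}$ with $|y-r|=1$. A *coupled step* updates $(r,h,y)$ using one uniform number $\omega\in[0,1)$:

- The rung rises by one if $\omega<u_r$, and otherwise falls by one.
- The shadow rises by one if $\omega<u_y$, and otherwise falls by one.
- The stage falls by one if $u_r-q\le\omega<u_r$, and rises by one if $u_r\le\omega<u_r+p$.

The pair $(r,h)$ moves according to $K$. Since $u$ is decreasing, the rung and its shadow either move together or change places. They remain adjacent.

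The shadow is a stale reading of the rung. Call a step *remote* if $u_{r+1}\le\omega<u_{r-1}$, as though another processor had made it. After a remote step, the shadow equals the previous rung. In all other steps the two move together. Once a remote step has occurred, the shadow is thus the rung with exactly one update missing, namely the latest remote one.

LEMMA 4.2. *Suppose that a randomized procedure grows a finite forest of triples $(r,h,y)$. Each node other than a root comes from its parent by a coupled step with a new $\omega$. Suppose that the procedure's choices depend on these numbers $\omega$ only through the shadows.*

*Condition on the roots, the shape of the forest, and all shadows. A node at depth $t$ then exceeds the stage of its root by $j$ or more with probability at most $(t+1)k^{-j}$.*

*Proof.* About each $\omega$, the conditioning reveals only on which side of $u_y$ it fell. The numbers $\omega$ therefore remain independent, each uniform on its side.

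Consider one step from $(r,h,y)$. By Lemma 4.1(b), the whole interval $[u_r-q,u_r+p)$ lies on the side that moves the shadow to $r$. If the shadow moves the other way, the stage does not change.

Otherwise, let $v$ be the length of that side. Advance and retreat have conditional probabilities $p/v$ and $q/v$. The expected change in $k^h$ is

$$\kappa k^h(p-q/k)/v .$$

If $h\ge1$ and $r<R$, this is at most 0 by Lemma 4.1(c). If $h=0$, it is at most $\kappa$. If $r=R$, then $v=u_{R-1}\ge1/2$, and it is at most $2\kappa$ by Lemma 4.1(d).

Along the path from a root of stage $h_0$, the conditional expectation of $k^h$ thus grows by at most 1 per step. It ends at no more than $k^{h_0}+t$. Apply Markov's inequality. □

## 5. *Errors Above the Threshold*

We scale costs so that $T=1$. Let $\kappa$ be smaller than a suitable absolute constant, and let $n\ge12\ln(1/\kappa)$. Take the ladder with $\tau=k$ and $R=\lceil n/\ln k\rceil$, so that $e^n\le k^R\le2e^n$.

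A *long move* makes a geometrically distributed number of steps. Its matrix is

$$\tilde K=\kappa^2\sum_{j\ge0}(1-\kappa^2)^jK^j .$$

Our weighted landscape has the ladder's vertices as types, with weights $W$ and

$$H=\frac{I+K+\tilde K}{12},\qquad
C(r,h)=\begin{cases}4r\ln k&\text{if }h<R,\\ -n&\text{if }h=R.\end{cases} \tag{5}$$

### 5.1. *Mixing Speed*

LEMMA 5.1. *There is an absolute constant $c\in(0,1/2]$ such that, with $\ell=\lfloor c/\kappa\rfloor$,*

$$\tilde K((r,h),(r',h+1))\gtrsim\kappa\qquad(r,r'\le\ell,\ h<R).$$

*Proof.* Start $K$ in stage $h$. Stop it with probability $\kappa^2$ before each step, and also when it takes a diagonal edge or reaches rung $2\ell$. Let $\mathcal G_h(r,r')$ be its expected number of visits to rung $r'$ from rung $r$. We claim that $\mathcal G_h(r,r')\gtrsim\ell$ for $r,r'\le\ell$.

Divide all weights by $\mu_h$. The stopped walk is the walk on an electrical network. This network is a path $0,\dots,2\ell$ with conductances $\asymp1$, grounded at $2\ell$, with a leak of conductance $O(\kappa^2)$ from each vertex to ground. These constants do not depend on $c$.

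Up to a constant factor, $\mathcal G_h(r,r')$ is the voltage $v(r)$ when a unit current enters at $r'$. This voltage is symmetric in $r$ and $r'$, so assume $r\le r'$.

The largest voltage is $v(r')$, the resistance from $r'$ to ground. Consider the potential that equals 1 up to $\ell$ and falls linearly to 0 at $2\ell$. Its energy is $O(1/\ell+\ell\kappa^2)=O(1/\ell)$. By Dirichlet's principle, $v(r')\gtrsim\ell$.

An edge to the left of $r'$ carries only the current that leaks out further left, which is $O(\ell\kappa^2v(r'))$. Hence $v(r')-v(r)=O(c^2v(r'))$. A small enough $c$ makes $v(r)\ge v(r')/2$ and proves the claim.

Now count only the long moves with exactly one diagonal step, an advance from one of the rungs $1,\dots,\ell$. By Lemma 4.1(d), their probability is

$$\gtrsim\kappa^2\sum_{j=1}^{\ell}\mathcal G_h(r,j)\,\kappa^2\,\mathcal G_{h+1}(j-1,r')\gtrsim\kappa^4\ell^3\asymp\kappa.\qquad\square$$

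LEMMA 5.2. *The weighted landscape (5) has gap $\gtrsim\kappa^2$.*

*Proof.* The mass of $(r,h)$ is $\asymp k^{h-r}$ for $h<R$, and $\asymp e^nk^{R+3r}$ for $h=R$. Each level edge has capacity $\gtrsim$ the masses of its ends.

Given a function $F$, let $a=F(R,R)$. Let $\bar F_h$ be the average of $F(r,h)$ over $0\le r\le\ell$.

In stage $R$, apply (1) with ratio $k^3$, starting from rung $R$. This gives

$$\sum_r\pi(r,R)(F(r,R)-a)^2\lesssim\kappa^{-2}\mathcal E(F). \tag{6}$$

Keep only the terms with $r\le\ell$. Jensen's inequality and $e^n\ge1/\kappa$ give

$$\kappa^{-2}k^R(\bar F_R-a)^2\lesssim\kappa^{-2}\mathcal E(F). \tag{7}$$

In each earlier stage, apply (1) starting from rung 0. The rungs up to $\ell$ have comparable masses and hold a constant fraction of the stage's mass. By Jensen's inequality, replacing $F(0,h)$ by $\bar F_h$ loses only a constant factor. Thus

$$\sum_{h<R}\sum_r\pi(r,h)(F(r,h)-\bar F_h)^2\lesssim\kappa^{-2}\mathcal E(F). \tag{8}$$

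Lemma 5.1 supplies $(\ell+1)^2$ edges of capacity $\gtrsim\kappa k^h$ between stages $h$ and $h+1$. By Jensen's inequality, $\sum_{h<R}\kappa^{-1}k^h(\bar F_{h+1}-\bar F_h)^2\lesssim\mathcal E(F)$. Applying (1) from stage $R$ downward gives

$$\sum_{h<R}\kappa^{-1}k^h(\bar F_h-\bar F_R)^2\lesssim\kappa^{-2}\mathcal E(F). \tag{9}$$

Stage $h<R$ has mass $O(\kappa^{-1}k^h)$, and these stages together have mass $O(\kappa^{-2}k^R)$. Adding (6)–(9) therefore gives $\mathcal V(F)\lesssim\kappa^{-2}\mathcal E(F)$. □

### 5.2. *The Lower Bound*

THEOREM 5.3. *There are absolute constants $A$ and $\lambda_0>0$ with the following property. Let $T>0$, $0<\lambda\le\lambda_0$, and $n\ge6\ln(1/\lambda)$. There is a landscape, with $n\le\ln N\le An$ and cost range at most $AnT$, such that:*

*(a) Its gap at temperature $T$ is at least $\lambda$.*

*(b) Its global minima have equilibrium probability at least $1-e^{-n}$. Every other state costs at least $nT$ more.*

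*(c) Against a certain consistent evaluator with errors at most $AT\sqrt\lambda$, every black-box algorithm making at most $e^{n/4}$ calls sees a global minimum with probability at most $e^{-n/4}$.*

*Proof.* Take $T=1$, and let $\kappa$ be a large constant multiple of $\sqrt\lambda$. Apply Lemma 2.1 to (5), with $M=3e^n$. This produces $N_0=e^{O(n)}$ *ladder states*.

Choose a ladder state $s_0$ of type $(0,0)$. Make it the root of a complete binary tree of new states, with depth $\lceil\log_2(e^nN_0)\rceil$. Each tree edge has generation probability $1/8$, taken from the diagonal of $G$. A tree state at depth $i$ has cost $i\ln8$. We still have $G_{ss}\ge1/2$, and the size and cost range are as claimed.

For (a), shift $f$ to have mean zero on the ladder states. Let $\Sigma_0$ and $\Sigma_1$ be the sums of $\pi f^2$ over the ladder states and the new states. Lemmas 2.1 and 5.2 give $\Sigma_0\lesssim\kappa^{-2}\mathcal E(f)$. The two children of a tree vertex together have a quarter of its mass. Comparing each new state with its parent gives

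$$\Sigma_1\le16\,\mathcal E(f)+\tfrac12(\Sigma_0+\Sigma_1).$$

The gap is thus $\gtrsim\kappa^2$, which proves (a).

Before scaling by $M$, stage $R$ has mass $\gtrsim e^nk^{4R}$. Everything else has mass $O(\kappa^{-2}k^R)$ and nonnegative cost. This proves (b).

For (c), the evaluator gives each ladder state a permanent shadow when the state first appears. It gives $s_0$ the shadow 1. When `generate` produces any other new ladder state, the evaluator knows the argument's type and shadow, and the result's type. It draws the result's shadow from its conditional distribution under the coupled steps that make up a move of $H$. A ladder state first met through `sample` gets any adjacent rung.

The evaluator reports $4y\ln k$ for a ladder state with shadow $y$ and stage below $R$. It reports all other costs exactly. It is consistent, and its errors are at most $4\kappa$.

Suppose that the algorithm makes $Q$ calls. Except with probability $Qe^{-n}$, every sampled state is one of the new tree states. Except with probability $O(Q^2e^{-n})$, all moves among ladder states are ideal, where we count $s_0$ as already seen. The ladder states then lie in a tree of triples grown from $(0,0,1)$ by coupled steps. The expected total number of steps is at most $Q\kappa^{-2}$.

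Modify this ideal experiment so that $4y\ln k$ is reported in stage $R$ as well. The modification has no effect until a state of stage $R$ has appeared. In the modified experiment, the algorithm learns about the numbers $\omega$ only through shadows. By Lemma 4.2, one of its states has stage $R$ with probability at most

$$Q(1+Q\kappa^{-2})e^{-n}.$$

Since $Q\le e^{n/4}$ and $\kappa^{-2}\le e^{n/6}$, these probabilities total $O(e^{-n/3})$. This is at most $e^{-n/4}$ when $\lambda_0$ is small. □

On this landscape, exact annealing finds a global minimum in $O(n/\lambda)$ steps from any start. It does the same under every fixed error function of size $T$. The answers given by our evaluator during a run even agree with a fixed error function of size $AT\sqrt\lambda$. The damage comes entirely from choosing that function as the search unfolds.

COROLLARY 5.4. *Let $\lambda\le\lambda_0$. Ask for a black-box algorithm that samples within total variation distance $1/4$ of $\pi$, on every landscape with gap at least $\lambda$ at temperature $T$, against every evaluator with errors at most $\gamma$. Allow it a number of calls polynomial in $1/\lambda$ and $\ln(1/\pi_{\min})$. Such an algorithm exists if $\gamma\le T\sqrt\lambda/100$, and none exists if $\gamma\ge AT\sqrt\lambda$.*

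*Proof.* Use Theorem 3.1, and let $n\to\infty$ in Theorem 5.3. □

## 6. *Rapid Mixing Throughout Cooling*

Theorem 5.3 guarantees a gap only at the working temperature. We now make the whole cooling process easy.

The landscape is a stack of $n$ ladders. A ladder that starts in an early stage cannot be repaired by following its shadow. It can be discarded and drawn again, but only by discarding everything above it. Its stage is tested only after everything above it has passed.

Fix $\alpha>0$ and take $n$ large. Exponents written $O(1)$ may depend on $\alpha$. Again the working temperature is 1, and $\beta\in[0,1]$ denotes an inverse temperature. Set

$$b=n^{-\alpha-1},\qquad\kappa=\frac b{6n^2},\qquad\theta=3\ln k,\qquad J=\lceil n/\ln k\rceil,\qquad R=4J.$$

Note that $2\theta\le b/n^2$. Take the ladder with $\tau=1$, and let $\nu$ be its vertex weights, normalized to sum to 1.

Call a vertex *good* if $h\ge2J$, and *bad* otherwise. Here $\psi_h(r)=1$, except that $\psi_0(r)=1+\Gamma_r$ and $\psi_R(r)=1-\Gamma_r$. On every rung, therefore,

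$$\nu(h\le J\mid r)\ge\tfrac14,\qquad\tfrac12\le\nu(\text{good}\mid r)\le\tfrac35. \tag{10}$$

Define

$$\nu_\beta(r,h)=\nu(r,h)e^{\beta b(R-r)}\asymp\frac\kappa R\,e^{(\beta b-\theta)(R-r)}. \tag{11}$$

Let $\Lambda_\beta$ be the sum of $\nu_\beta$, and put $\xi=1/(2\Lambda_{\theta/b})\asymp1/n$. Then $\xi\Lambda_\beta\le1/2$ when $\beta b\le\theta$. When $\beta b\ge2\theta$, we have $\Lambda_\beta\gtrsim\kappa e^{12n}$, so $\xi\Lambda_\beta\ge1$.

A type is a stack $x=(z_1,\dots,z_j)$ of ladder vertices $z_i=(r_i,h_i)$, with $0\le j\le n$. If $j=n$, its *score* is the number of good entries in $z_n,z_{n-1},\dots$ before the first bad one. Shorter stacks have score 0. Set

$$W(x)=\xi^j\prod_{i\le j}\nu(z_i),\qquad C(x)=b\sum_{i\le j}r_i+(n-j)bR+n\,(n-\operatorname{score}(x)). \tag{12}$$

The matrix $H$ has four kinds of moves:

- With probability $1/16$, keep the type.
- With probability $1/16$, pop the last entry, if there is one.
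- With probability $\xi/16$, push an entry drawn from $\nu$, if $j<n$.
- With probability $1/(16n)$ for each $i\le j$, move $z_i$ by one step of $K$.

This is a weighted landscape. Up to a common factor, its masses are $\xi^je^{\beta n\operatorname{score}(x)}\prod_i\nu_\beta(z_i)$.

LEMMA 6.1. *The gap of (12) is at least $n^{-O(1)}$, uniformly for $\beta\in[0,1]$.*

*Proof.* There are two cases.

*Case 1,* $\beta b\le\theta$. The score changes masses and capacities by a factor of at most $e$. By comparison, we may ignore it.

Route each stack to the empty stack: raise its last entry to rung $R$ along level edges, pop it, and repeat. These paths have length at most $n(R+1)$.

The edge by which a path leaves $x=(x',(r,h))$ has capacity $\gtrsim\pi(x)/n$. It is used only by stacks that begin with $(x',(r',h))$ for some $r'\le r$. By (11) and $\xi\Lambda_\beta\le1/2$, their total mass is $O(R)\pi(x)$. The path bound applies.

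*Case 2,* $\beta b\ge\theta$. First consider one ladder with masses $\nu_\beta$, restricted to an interval of stages. Route each vertex down to rung 0, and then to the first stage of the interval along the paths $(0,h),(1,h-1),(0,h-1)$. By (11) and Lemma 4.1, each edge on a route has capacity $\gtrsim\kappa^2$ times the mass of the starting vertex. There are $O(R^2)$ vertices, so the gap is $n^{-O(1)}$.

Partition the stacks into the blocks

$$X_0,\dots,X_{n-1},Y_0,\dots,Y_n, \tag{13}$$

where $X_j$ holds the stacks of length $j$, and $Y_i$ holds the full stacks of score $i$. Within a block, each entry is unrestricted, required to be good, or required to be bad. Each block is thus a product of the chains just considered, and has gap $n^{-O(1)}$.

Next, the capacity between consecutive blocks in (13) is at least $n^{-O(1)}$ times the mass of the earlier one. From $X_j$, a push is always accepted, and it reaches the next block with probability at least $2/5$. Within $Y_i$, for $i<n$, entry $n-i$ equals $(1,2J-1)$ with probability $\gtrsim R^{-2}$. It then advances with probability $\gtrsim\kappa^2/n$, which lowers the cost. The result lies in $Y_{i+1}$ if entry $n-i-1$ is bad or does not exist. This has probability at least $2/5$.

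Let $\varphi\in[1/2,3/5]$ be the fraction of $\nu_\beta$ on good vertices. The block masses satisfy

$$\pi(X_j)=(\xi\Lambda_\beta)^j,\qquad\pi(Y_i)\asymp(\xi\Lambda_\beta)^n(\varphi e^{\beta n})^i. \tag{14}$$

If $\beta b\ge2\theta$, the first sequence is nondecreasing and the second is geometric up to constants. If $\beta b\le2\theta$, then $\beta n^2\le1$, so the second is $\asymp(\xi\Lambda_\beta)^n\varphi^i$. In either case the masses along (13) are unimodal up to a constant factor.

Route every block along (13) to the heaviest one. The path bound gives the merged chain a gap of $n^{-O(1)}$. Decomposition completes the proof. □

THEOREM 6.2. *There is an absolute constant $A$ with the following property. For every fixed $\alpha>0$, every $T>0$ and all large $n$, there is a landscape, with $e^n\le N\le e^{O(n^2)}$ and costs between 0 and $O(n^4T)$, such that:*

*(a) Its gap is at least $n^{-O(1)}$ at every temperature in $[T,\infty]$.*

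*(b) At temperature $T$, costs above $AnT$ have equilibrium probability $O(e^{-n})$.*

*(c) Against a certain consistent evaluator with errors at most $n^{-\alpha}T$, every black-box algorithm making at most $e^{n/20}$ calls sees a state of cost at most $n^2T/2$ with probability at most $e^{-n/20}$.*

*Proof.* There are $e^{O(n\log n)}$ types in (12), each with weight between $e^{-O(n^2)}$ and 1. Lemmas 2.1 and 6.1 give the size bound and (a).

At $\beta=1$, (14) shows that $Y_n$ has probability $1-O(e^{-n})$. Within $Y_n$ the rungs are independent. By (11) and $\theta\le b/2$, each satisfies $\mathrm E[e^{br_i/4}]=O(1)$. Markov's inequality for $e^{C/4}$ gives (b).

For (c), call the arrival of an entry, by a push or in a sampled stack, a *birth*. The evaluator gives a newborn entry the shadow $r-1$, or 1 if $r=0$. When an entry moves, its new shadow is drawn as in Theorem 5.3. Other entries keep their shadows. Each state keeps the shadows it first received.

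The evaluator reports (12) with each rung replaced by its shadow. It is consistent, and its errors are at most $nb=n^{-\alpha}$.

Replace the $Q$ calls by ideal calls, at a cost of $O(Q^2e^{-n})$ in probability. Every entry now descends from one birth by coupled steps. Call a birth *doomed* if its stage is at most $J$. Modify the experiment so that the reported score treats every descendant of a doomed birth as bad.

In the modified experiment, the algorithm learns about the steps of these descendants only through shadows. By Lemma 4.2, the probability that any of them is actually good is at most $nQ(Q+1)e^{-n}$. Outside this event, the modification changes nothing.

It remains to bound the scores in the modified experiment. Rungs and shadows evolve without reference to stages. We may therefore postpone drawing the stage of a birth until it is needed. Compute each score by inspecting positions $n,n-1,\dots$ until a bad entry turns up. Call a birth *examined* once one of its descendants has been inspected. By (10), at its first examination it is doomed with conditional probability at least $1/4$.

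Let $N_i$ count the examined births at position $i$, and let $N_i'$ count those that are not doomed. Then $N_n\le Q$ and $\mathrm E N_i'\le\frac34\mathrm E N_i$.

An entry cannot be popped while another lies above it. So each birth at position $i$ rests on descendants of a single birth at position $i-1$. The lower birth is examined only through an examined birth above it that is not doomed. Hence $N_{i-1}\le N_i'$.

A score of at least $t$ requires $N'_{n-t+1}\ge1$, which has probability at most $Q(3/4)^t$. A cost of at most $n^2/2$ requires a score of at least $n/2$. The total probability of success is therefore at most

$$O(nQ^2e^{-n})+Q(3/4)^{n/2}\le e^{-n/20}.\qquad\square$$

## 7. *Landscapes on the Hypercube*

We now make the state space and the generator public. The states are the points of $\{0,1\}^m$. The generator flips one uniformly chosen bit with probability $1/2$, and otherwise does nothing. An algorithm may request the cost of any point.

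Start from the landscape of Theorem 6.2, with $T=1$. Put $\Delta=\max C$, $d=\lceil3\log_2N\rceil$ and $D=2^d$. Add a vertex $o$ of cost $\Delta$. Form a multigraph with $\lfloor DG_{ss'}/2\rfloor$ edges between distinct states $s,s'$, and $D/2$ edges between each state and $o$.

Each vertex has *ports*, which are strings of $L=2d+1$ bits. Give the states distinct, uniformly random $d$-bit names. The $D$ ports of $s$ are the strings that begin with 1 followed by the name of $s$. Choose $d'$ with $ND\le2^{d'}<2ND$. The ports of $o$ are the $2^{d'}$ strings that begin with $L-d'$ zeros.

At each vertex, assign the edge ends to distinct ports uniformly at random. Let $\iota$ exchange the two ports of each edge and fix the unused ports. At least a quarter of each vertex's ports are fixed.

Let $m=2L+1=O(n^2)$. Write a point as $(j,x_0,x_1)$, where $j$ is a bit and $x_0,x_1$ have $L$ bits. A vertex *owns* this point if $x_j$ is one of its ports and $x_{1-j}$ is a prefix of $\iota(x_j)$, possibly empty, padded with zeros. Let $U$ be the subcube of points $(0,x_0,0)$ with $x_0$ a port of $o$. Using Hamming distance, define

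$$\hat C(x)=\begin{cases}C(v)&\text{if a vertex }v\text{ owns }x,\\ \Delta\,(1+\operatorname{dist}(x,U)\ln m)&\text{if }x\text{ has no owner.}\end{cases} \tag{15}$$

LEMMA 7.1. *For every choice of names and ports, $\hat C$ has gap at least $n^{-O(1)}$ for all $\beta\in[0,1]$. At $\beta=1$, costs above $An$ have equilibrium probability $O(n^2e^{-n})$.*

*Proof.* First consider the points owned by one vertex. They form two subcubes, $\{(0,u,0)\}$ and $\{(1,0,u)\}$, as $u$ ranges over its ports. From each subcube point hangs a private path of length at most $L$. For every fixed port $u$, the two paths are joined by the edge from $(0,u,u)$ to $(1,u,u)$.

Let $E$ be the sum of the squared differences of $f$ across these edges, and let $a_0,a_1$ be its means on the two subcubes. The product bound gives $\sum(f-a_j)^2\le E$ on each subcube. Cauchy–Schwarz along the joining paths bounds $(a_0-a_1)^2$, times the number of ports, by $O(LE)$. Applying it along the private paths then gives $\sum(f-a_0)^2=O(L^2E)$ over the whole block. The block thus has gap $\gtrsim m^{-3}$.

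Now merge each block into a point. The block of a state has between $2D$ and $O(LD)$ points, and the block of $o$ has $O(LND)$. Each multigraph edge $\{u,\iota(u)\}$ supplies the hypercube edge from $(0,u,\iota(u))$ to $(1,u,\iota(u))$, which joins the corresponding blocks.

Let $\mathcal E$ and $\mathcal V$ refer to the original landscape, with masses $e^{-\beta C(s)}$. Rounding removes less than one edge per pair of states. The merged chain's form is therefore at least

$$\frac1{2m}\left(\frac D2\mathcal E(F)-2N\,\mathcal V(F)\right)\ge Dn^{-O(1)}\mathcal V(F).$$

The block of $o$ is controlled by its edges to the states, because

$$Ne^{-\beta\Delta}(F(o)-a)^2\le2\sum_se^{-\beta\Delta}(F(o)-F(s))^2+2\sum_se^{-\beta C(s)}(F(s)-a)^2.$$

So the merged chain has gap $n^{-O(1)}$. By decomposition, so does the chain on all owned points.

To include the other points, define two systems of masses. Let $\pi_1(x)=e^{-\beta\Delta(1+\operatorname{dist}(x,U)\ln m)}$ everywhere. This is a product, so its Metropolis chain has gap at least $1/(2m)$. Let $\pi_2=e^{-\beta\hat C}$ on owned points, and zero elsewhere.

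We have $e^{-\beta\hat C}=\max(\pi_1,\pi_2)$, so the capacities for $\hat C$ dominate those of both systems. Let $a_i$ be the mean of $f$ under $\pi_i$, and let $\mathcal V_i=\sum\pi_i(f-a_i)^2$. Each $\mathcal V_i$ is at most $n^{O(1)}$ times the form $\mathcal E(f)$ for $\hat C$. The two systems agree on $U$, so

$$\pi_1(U)(a_1-a_2)^2\le2\mathcal V_1+2\mathcal V_2.$$

Center $f$ at the mean of the heavier system. It now suffices to show that the lighter one has total mass $O(L)\pi_1(U)$. If $\beta\Delta\ge1$, the total of $\pi_1$ is at most $(1+1/m)^m\pi_1(U)$. If $\beta\Delta\le1$, the total of $\pi_2$ is $O(LND)=O(L)\pi_1(U)$. This proves the gap bound.

Finally take $\beta=1$. The points not owned by a state have mass $O(LND)e^{-\Delta}$. Theorem 6.2(c), applied to a single sample, shows that at least half of the states cost more than $An$. Hence $Ne^{-\Delta}\le2\sum_{C(s)>An}e^{-C(s)}$. All points costing more than $An$ thus have mass $O(LD)\sum_{C(s)>An}e^{-C(s)}$. The total mass is at least $2D\sum_se^{-C(s)}$. Apply Theorem 6.2(b). □

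THEOREM 7.2. *There is an absolute constant $A$ with the following property. For every fixed $\alpha>0$, every $T>0$ and all large $n$, there is a random cost function on $\{0,1\}^m$, with $n\le m=O(n^2)$ and values between 0 and $n^{O(1)}T$, such that:*

*(a) For every realization, single-bit annealing has gap at least $n^{-O(1)}$ at every temperature in $[T,\infty]$. The exponent depends only on $\alpha$.*

*(b) For every realization, costs above $AnT$ have equilibrium probability $O(n^2e^{-n})$ at temperature $T$.*

*(c) Against a certain consistent evaluator with errors at most $n^{-\alpha}T$, every algorithm that evaluates at most $e^{n/25}$ points finds one of cost at most $n^2T/2$ with probability at most $e^{-n/25}$.*

*In (c), the algorithm knows the distribution of the function, and its output counts as an evaluation.*

*Proof.* Take (15). Lemma 7.1 gives (a) and (b).

The evaluator keeps a list of known states and runs the evaluator of Theorem 6.2 on them. Given a request $(j,x_0,x_1)$, it proceeds as follows.

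1. If $x_j$ is a port of an unknown state, call the request a *guess*. The state becomes known as though it had been sampled.
2. If $x_j$ is a port, look up $\iota(x_j)$. If that port belongs to an unknown state, the state becomes known. It counts as a result of `generate(s)` if $x_j$ belongs to $s$, and of `sample()` if $x_j$ belongs to $o$.
3. If a state owns the point, give the reported cost of that state. Otherwise answer exactly.

This evaluator is consistent and has the required accuracy.

A black-box algorithm can imitate $Q$ such requests with at most $2Q$ calls. It invents a fresh random name for each new state, and treats strings bearing other names as non-ports. It chooses $\iota$ as the need arises:

- At an undecided port of $s$, with probability $1/2$ it picks a random undecided port of $o$. Otherwise it calls `generate(s)`. It fixes the port if the result is $s$, and otherwise picks a random undecided port of the result.
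- At an undecided port of $o$, with probability $ND/2^{d'+1}$ it calls `sample()` and picks a random undecided port of the result. Otherwise it fixes the port.

The true lookups draw edge ends without replacement from the rounded multigraph. Each imitated lookup is therefore within total variation distance $O((N+Q)/D)$ of the true one. Each request is a guess with probability $O(N/D)$. Since $D\ge N^3$, $N\ge e^n$ and $Q\le e^{n/25}$, the two experiments can be coupled to agree, with no guesses, except with probability $e^{-n}$.

A point of cost at most $n^2/2$ is owned by a state of that cost. If there are no guesses, the black-box algorithm has seen this state. By Theorem 6.2(c), the probability of success is at most $e^{-n/20}+e^{-n}\le e^{-n/25}$. □

## 8. *Summary*

The size of an error does not by itself determine its effect. Fixed errors of order $T$ change the equilibrium and the gap by constant factors. For history-dependent errors, the worst-case tolerance is $\Theta(T\sqrt\lambda)$. Plain annealing attains this tolerance, and no black-box algorithm with polynomially many calls improves it by more than a constant factor.

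Our lower bounds use constructed landscapes and adversarial evaluators. They do not show that a particular parallel program fails, or that errors cannot be corrected on special classes such as convex costs. The matching bounds of Corollary 5.4 concern the gap at the working temperature. In §6 and §7 the gap is inverse-polynomial throughout cooling, but we have not matched it to the square of the error.

For those who use inaccurate costs, the results suggest the following.

¶ Find out whether an error depends only on the state or also on the route to it. Storing reported values does not turn the second kind into the first.

¶ If only a bound on the error is known, keep it below a small multiple of $T\sqrt\lambda$.

¶ Above that level, a guarantee needs further knowledge of the errors or of the landscape. Extra iterations, restarts and populations cannot supply one at polynomial cost.
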